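# Tridiagonal-Diagonal Reduction from a Prescribed Start Is Generically Ill Conditioned for Definite Pairs with Two Mass Scales

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider $Ax=\lambda Bx$, where $A$ is positive definite and well conditioned, and $B$ is diagonal with $p$ entries equal to a small number $\delta$ and $r$ entries equal to $1$. The $r$ small eigenvalues are well conditioned. We show that they typically cease to be so when a congruence takes $A$ to tridiagonal or band form and $B$ to diagonal form.

Let $m=\min(p,r)$, let the entries of $A$ carry Gaussian perturbations of order $m^{-1/2}$, and fix the bandwidth and the starting columns of the congruence. Then, outside an event of probability exponentially small in $m$, the condition number of the congruence is at least of order $\min(\delta^{-1/2},e^{cm})$. The sensitivity of the small eigenvalues to relative changes in the reduced matrix is at least of the order of the square of this quantity. For tridiagonal form, $p\le r$, and a start among the small entries of $B$, the bounds are sharp up to the constant $c$ and polynomial factors.

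## 1. INTRODUCTION

Let $A$ and $B$ be real symmetric $n\times n$ matrices, with $B$ positive definite. The usual treatment of
$$Ax=\lambda Bx \tag{1.1}$$
factors $B=LL^T$ and solves the standard problem for $L^{-1}AL^{-T}$. With unit roundoff $u$, every eigenvalue may then be wrong by about $u\|A\|\,\|B^{-1}\|$. When $B$ is nearly singular, this ruins small eigenvalues that the data determine very well.

There are several ways around the difficulty. Fix and Heiberger [9] discard the small eigenvalues of $B$, which requires a rank decision. The QZ algorithm [11] is stable but gives up symmetry. Chandrasekaran [3] uses repeated spectral decompositions, Davies, Higham and Tisseur [5] analyze Jacobi's method with iterative refinement, and M. Stewart [15] shifts and inverts.

The MDR algorithm of Bunse-Gerstner [2] stays closest to the symmetric QR algorithm. It first finds a nonsingular $M$ with
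$$M^TAM=T\ \text{ tridiagonal},\qquad M^TBM=C\ \text{ diagonal}, \tag{1.2}$$
and then iterates on the pair $(T,C)$. Each elementary factor of $M$ has the smallest possible condition number, and $B$ is never inverted. The aim is that near singularity of $B$ should leave the well-conditioned eigenvalues unharmed. The experiments in [2] support this, but no bound for the accumulated transformation is given. Tisseur [16] develops reductions of the same kind for indefinite pairs, again with optimized elementary factors.

In this paper we show that the form (1.2) itself generically defeats this aim. Let $A$ be positive definite and well conditioned, and let $B$ have $p$ diagonal entries $\delta$ and $r$ diagonal entries $1$. Perturb $A$ by Gaussian noise with entries of order $m^{-1/2}$, where $m=\min(p,r)$, and fix the first column of $M$. If $\delta$ is small and $m$ exceeds a multiple of $\ln(1/\delta)$, then with probability exponentially close to one:

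- every $M$ satisfying (1.2) has $\operatorname{cond}_2(M)\ge c\,\delta^{-1/2}$;
- multiplying the diagonal of $T$ by $1-u$ lowers the sum of the small eigenvalues by at least $cu/\delta$.

Here $c$ depends only on the noise level and on the spectral bounds for $A$. These are the orders of magnitude for the Cholesky method, and no choice of elementary transformations or scaling changes them. The result also holds for band forms and, when $p$ and $r$ are comparable, for all pivoting orders at once.

The closest earlier work concerns graded matrices. Demmel and Veselić [7] showed by examples that tridiagonalization can lose small eigenvalues which Jacobi's method retains, and Mathias [10] gave an a posteriori test for this loss. Demmel [6] found an obstruction in the subsequent QR iteration; see also the survey [8]. To our knowledge it was not known that the loss is generic, that it survives pivoting and wider bands, or at what dimension it begins.

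One ingredient of the proof is familiar. In Lanczos's method with a semidefinite mass matrix, Nour-Omid, Parlett, Ericsson and Jensen [12] traced the growth of unwanted components to the size of the Lanczos polynomials away from the spectrum. We use the same growth, through the usual Chebyshev estimate [13]. The additional step is to show that a Krylov space cannot pass from one mass scale to the other abruptly. The random model is that of smoothed analysis [14], and the successive exposure of a Gaussian matrix follows Trotter [17].

Section 2 introduces a number that governs both the transformation and the reduced pair. Section 3 proves the lower bound, and Section 4 a corresponding upper bound. Section 5 treats pivoting, inexact reductions, and the limits of the results. Section 6 gives explicit examples.

## 2. THE MIXING NUMBER

All norms are Euclidean or spectral. Let $n=p+r$ and
$$B=D=\operatorname{diag}(\delta I_p,\ I_r).$$
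The first $p$ coordinates are called *light* and the others *heavy*. The corresponding coordinate projectors are $P_1$ and $P_2$, and matrices are partitioned accordingly.

Throughout, $\chi>1$ and $\chi\delta\le10^{-3}$. We call a symmetric matrix $A$ *admissible* if
$$\chi^{-1}I\le A\le I .$$
Put $H=D^{-1/2}AD^{-1/2}$. For admissible $A$ we have $\chi^{-1}D^{-1}\le H\le D^{-1}$. Hence there are $r$ *small* eigenvalues $\lambda_1\le\dots\le\lambda_r$ in $[1/\chi,1]$, and the others lie in $[1/(\chi\delta),1/\delta]$.

Let $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_r)$, and choose $X=\begin{bmatrix}X_1\\X_2\end{bmatrix}$ with $AX=DX\Lambda$ and $X^TDX=I$. The spectral projector of $H$ for the small eigenvalues is $P=D^{1/2}XX^TD^{1/2}$. Put
$$R=[\,-A_{21}A_{11}^{-1},\ I_r\,],\qquad \Sigma=A_{22}-A_{21}A_{11}^{-1}A_{12}.$$

**Lemma 2.1.** *Let $A$ be admissible.*

(a) *$\|X\|^2\le\chi$, $\|\Sigma\|\le1$, and $\|P-P_2\|\le\sqrt{\chi\delta}$.*

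(b) *If $x=D^{-1/2}y+HD^{-1/2}y'$, then*
$$\|Px\|\ge0.99\,\|Ry+\Sigma Ry'\|-2\delta\chi^{3/2}(\|y\|+\|y'\|).$$

(c) *For every $\ell\ge0$ there is a polynomial $f$ of degree $\ell$ such that, for all $x$,*
$$\|Pf(H)x\|\ge\|Px\|,\qquad \|(I-P)f(H)x\|\le2e^{-\ell/\sqrt\chi}\|x\|.$$

*Proof.* (a) The relations $X^TAX=\Lambda\le I$ and $RAR^T=\Sigma\le A_{22}\le I$ give $\|X\|^2\le\chi$, $\|R\|^2\le\chi$ and $\|\Sigma\|\le1$. Since $P$ and $P_2$ have equal rank, $\|P-P_2\|=\|P_1P\|=\sqrt\delta\,\|X_1\|$.

(b) We have $X_2^TX_2=I-\delta X_1^TX_1$, so all singular values of $X_2$ exceed $0.99$. The first block row of $AX=DX\Lambda$ and the identity $RA=[0,\Sigma]$ give
$$X=R^TX_2+\begin{bmatrix}\delta A_{11}^{-1}X_1\Lambda\\0\end{bmatrix},\qquad \Sigma X_2=X_2\Lambda-\delta A_{21}A_{11}^{-1}X_1\Lambda .$$
The two correction terms have norms at most $\delta\chi^{3/2}$ and $\delta\chi$. Therefore $X^Ty+\Lambda X^Ty'$, whose norm is $\|Px\|$, differs from $X_2^T(Ry+\Sigma Ry')$ by at most $2\delta\chi^{3/2}(\|y\|+\|y'\|)$.

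(c) Take the Chebyshev polynomial of the interval $[1/(\chi\delta),1/\delta]$, normalized by $f(1)=1$. Then $f\ge1$ on $[0,1]$. On the interval itself $|f|\le2e^{-2\ell/\sqrt{\chi'}}$, where $\chi'=\chi(1-\delta)/(1-\chi\delta)\le4\chi$. ∎

By (a), perturbations of $A$ and $D$ of norm $u$ move each small eigenvalue by at most $2\chi u$ to first order, however small $\delta$ is.

A *reduction of width $b$* is a nonsingular $M$ for which $C=M^TDM$ is diagonal and $T=M^TAM$ satisfies $t_{ij}=0$ for $|i-j|>b$. Its *starting block* consists of the first $b$ columns of $M$, up to nonzero factors. The case $b=1$ is (1.2).

The matrix $Q=D^{1/2}MC^{-1/2}=[q_1,\dots,q_n]$ is orthogonal, and $J=Q^THQ=C^{-1/2}TC^{-1/2}$ has the same band as $T$. Let $\mathcal K_k=\operatorname{span}(q_1,\dots,q_k)$, with orthogonal projector $\Pi_k$. Then
$$H\mathcal K_k\subseteq\mathcal K_{k+b}. \tag{2.1}$$

We define the *sensitivity* of the reduced pair by
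$$s=\max z^T\operatorname{diag}(T)\,z .$$
The maximum is over all $z$ with $z^TCz=1$ in the span of the eigenvectors of $(T,C)$ for the small eigenvalues. It does not depend on the column scaling of $M$.

To see its meaning, let $\lambda_j(u)$ be the ordered eigenvalues of $(T-u\operatorname{diag}(T),\,C)$, where $u>0$. Using the unperturbed eigenspace as a trial space in the minimum principles of Ky Fan and Rayleigh gives
$$\sum_{j=1}^r\bigl(\lambda_j-\lambda_j(u)\bigr)\ge us,\qquad \lambda_1(u)\le1-us. \tag{2.2}$$
Conversely, $|t_{ij}|^2\le t_{ii}t_{jj}$. So relative changes of size $u$ in the entries of $T$ move no small eigenvalue by more than $(2b+1)us$, to first order.

The *mixing number* of the reduction is
$$\mu=\max_k\|P_1\Pi_kP_2\|.$$
We write $t_+=\max(t,0)$.

**Lemma 2.2.** *Let $A$ be admissible. Every reduction of width $b$ satisfies*
$$\operatorname{cond}_2(M)\ge\frac{\mu}{\sqrt\delta},\qquad \frac{(\mu/\sqrt\delta-\sqrt\chi)_+^2}{(b+1)\chi}\le s\le4n\chi\Bigl(1+\frac{\mu}{\sqrt\delta}\Bigr)^2 .$$
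*If the columns of $M$ have unit length, then also $\operatorname{cond}_2(M)\le2n(1+\mu/\sqrt\delta)$.*

*Proof.* We have
$$M\operatorname{diag}(I_k,0)M^{-1}=D^{-1/2}\Pi_kD^{1/2}. \tag{2.3}$$
The left side has norm at most $\operatorname{cond}_2(M)$. The upper right block of the right side has norm $\|P_1\Pi_kP_2\|/\sqrt\delta$. This proves the first inequality.

The norm of (2.3) is at most $1+\mu/\sqrt\delta$. Suppose that $M$ has unit columns. Subtracting (2.3) for consecutive $k$ shows that each row of $M^{-1}$ has length at most $2(1+\mu/\sqrt\delta)$. Both upper bounds follow, because $\|M\|\le\sqrt n$, $t_{ii}\le1$, and hence $s\le\|M^{-1}X\|^2\le\chi\|M^{-1}\|^2$.

It remains to bound $s$ from below. For orthogonal projectors $E$ and $F$, both $\|(I-E)FE\|$ and $\|(I-F)EF\|$ equal $\|EF-FE\|$. Choose $k$ attaining $\mu$. By Lemma 2.1(a), there is a unit vector $x$ in the range of $P$ with $\|(I-P)\Pi_kx\|\ge\mu-\sqrt{\chi\delta}$. Thus
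$$(\Pi_kx)^TH(\Pi_kx)\ge\frac{(\mu-\sqrt{\chi\delta})_+^2}{\chi\delta}.$$
Splitting the indices into residue classes modulo $b+1$ shows that the positive definite band matrix $J$ satisfies $J\le(b+1)\operatorname{diag}(J)$. So the left side is at most $(b+1)(Q^Tx)^T\operatorname{diag}(J)(Q^Tx)\le(b+1)s$. ∎

We also have the trivial bound $s\le\|H\|\le1/\delta$, and the scaling $C=I$ gives $\operatorname{cond}_2(M)=\delta^{-1/2}$.

A small mixing number has a geometric meaning. If $\theta$ runs through the eigenvalues of the compression of $P_2$ to $\mathcal K_k$, then $\|P_1\Pi_kP_2\|^2=\max\theta(1-\theta)$. In particular $\mu\le\frac12$. Suppose that $\mu\le1/32$, and put $\varepsilon=\sqrt2\,\mu$. Each $\theta$ is then within $\varepsilon^2$ of $0$ or $1$. This gives an orthogonal splitting $\mathcal K_k=\mathcal L_k\oplus\mathcal H_k$ with
$$\|P_2x\|\le\varepsilon\|x\|\ \ (x\in\mathcal L_k),\qquad \|P_1x\|\le\varepsilon\|x\|\ \ (x\in\mathcal H_k). \tag{2.4}$$
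We write $h_k=\dim\mathcal H_k$ for the number of nearly heavy directions in $\mathcal K_k$.

## 3. BAND REDUCTION

Let $G$ be a random symmetric matrix whose entries on and above the diagonal are independent centered Gaussians, of variance $2$ on the diagonal and $1$ elsewhere. We consider
$$A=A_0+\tau G,\qquad\tau>0, \tag{3.1}$$
where $A_0$ is an arbitrary symmetric matrix.

**Theorem 3.1.** *Let $m=\min(p,r)$ and $\sigma=\tau\sqrt m$, and assume*
$$\sigma\le1,\qquad1\le b\le\frac m4,\qquad\delta\le\frac{\sigma^2}{1000\,\chi^{3/2}\sqrt b}.$$
*Fix a starting block, and put*
$$\Gamma=\frac{\sigma}{300}\min\Bigl\{\delta^{-1/2},\ b^{-1/4}\exp\frac{m}{4b\sqrt\chi}\Bigr\}.$$
*Outside an event of probability at most $me^{-0.3m}$ the following holds. If $A$ is admissible, then every reduction of width $b$ with this starting block has $\mu/\sqrt\delta\ge\Gamma-\sqrt\chi$, and therefore*
$$\operatorname{cond}_2(M)\ge\Gamma-\sqrt\chi,\qquad s\ge\frac{(\Gamma-2\sqrt\chi)_+^2}{(b+1)\chi}.$$

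We have $\Gamma=\sigma\delta^{-1/2}/300$ as soon as $m\ge2b\sqrt\chi\,\ln(\sqrt b/\delta)$. For fixed $\sigma,\chi,b$ and small $\delta$, the trivial upper bounds of Section 2 are then attained up to constant factors.

The proof sets two facts against each other. Every new vector $q_j$ has a substantial light component, so $h_j$ cannot increase unless there is mixing. On the other hand, the Krylov spaces converge toward the small eigenvalues, so new heavy directions must appear.

We use one probability estimate. If $w$ is a Gaussian vector with arbitrary mean and covariance $\tau^2I$ in dimension $d\ge m/2$, then
$$\Pr\{\|w\|<\sigma/4\}\le\bigl(\tfrac18e^{7/8}\bigr)^{d/2}\le e^{-0.3m}. \tag{3.2}$$
Indeed, a nonzero mean can only decrease the probability of a ball centered at the origin [1], and for zero mean this is the Chernoff bound for a chi-squared variable.

For $b<j\le p$, let $W_j$ be the orthogonal projector onto the space of light vectors orthogonal to $\mathcal K_{j-1}$. Its rank is at least $p-j+1$. Let $v_1,v_2,\dots$ be obtained by orthonormalizing $D^{-1/2}q_1,D^{-1/2}q_2,\dots$, and put
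$$a_j=\|W_jAv_{j-b}\|.$$

**Lemma 3.2.** *Fix a starting block. Almost surely it determines $q_1,\dots,q_p$ up to sign. For $b<j\le p$:*

(a) *conditionally on $Gv_1,\dots,Gv_{j-b-1}$, the vector $W_jAv_{j-b}$ is Gaussian with covariance $\tau^2I$ on the range of $W_j$;*

(b) *if $\|A\|\le1$, then $\|W_jq_j\|\ge a_j$.*

*Proof.* We use induction on $j$. Suppose that $q_1,\dots,q_{j-1}$ are determined by $Gv_1,\dots,Gv_{j-b-1}$. Then so are $W_j$ and $v_{j-b}$.

Each $v_i$ depends only on the earlier products with $G$. By orthogonal invariance, the compression of $G$ to the orthogonal complement of $v_1,\dots,v_{j-b-1}$ is therefore conditionally a Gaussian matrix of the same type as $G$. Since $W_jD^{-1/2}=\delta^{-1/2}W_j$, the range of $W_j$ is orthogonal to $v_1,\dots,v_{j-b}$. This proves (a), and $a_j>0$ almost surely.

Since $D^{1/2}v_{j-b}\in\mathcal K_{j-b}$, (2.1) gives
$$D^{-1/2}Av_{j-b}=HD^{1/2}v_{j-b}=y+\alpha q_j,\qquad y\in\mathcal K_{j-1}.$$
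Applying $W_j$, we get $\delta^{-1/2}a_j=|\alpha|\,\|W_jq_j\|$. Hence $\alpha\ne0$, so $q_j$ is determined up to sign once $Gv_{j-b}$ is known. This continues the induction. If $\|A\|\le1$, then $|\alpha|\le\delta^{-1/2}$, and (b) follows. ∎

**Lemma 3.3.** *Under the assumptions of Theorem 3.1, let $\mathcal Y=D^{1/2}\mathcal K_b$ and fix a line $\mathcal Y'\subseteq\mathcal Y$. Outside an event of probability at most $(b+1)e^{-0.3m}$, admissibility of $A$ implies*
$$\|Ry+\Sigma Ry'\|\ge g\,(\|y\|+\|y'\|)\qquad(y\in\mathcal Y,\ y'\in\mathcal Y'),$$
*where $g=\sigma^2/(108\sqrt b)$.*

*Proof.* Write $y=(y_1,y_2)$ for the light and heavy parts. Condition on $A_{11}$, which is almost surely nonsingular. Choose a $p\times b$ matrix $V$ with orthonormal columns whose range contains $A_{11}^{-1}y_1$ for all $y\in\mathcal Y$. Let $W$ be the orthogonal projector of $\mathbb R^r$ onto the complement of $\{y_2:y\in\mathcal Y\}$.

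The columns of $WA_{21}V$ are independent Gaussian vectors with covariance $\tau^2I$ in dimension at least $r-b$. Since $r-2b+1\ge m/2$, (3.2) shows that each column is at distance at least $\sigma/4$ from the span of the others, outside an event of total probability at most $be^{-0.3m}$. The smallest singular value of $WA_{21}V$ is then at least $\sigma/(4\sqrt b)$.

Let $y\in\mathcal Y$ be a unit vector, and put $t=\|A_{11}^{-1}y_1\|$. For admissible $A$ we have $t\ge\|y_1\|$, and so
$$\|Ry\|\ge\frac{\sigma t}{4\sqrt b},\qquad\|Ry\|\ge\|y_2\|-t\ge1-2t.$$
Distinguishing $t\ge\frac13$ and $t<\frac13$, we obtain
$$\|Ry\|\ge\frac{\sigma}{12\sqrt b}\|y\|\qquad(y\in\mathcal Y). \tag{3.3}$$

Now condition on $A_{21}$ as well. For $y'\in\mathcal Y'$, the component of $\Sigma Ry'$ orthogonal to $R\mathcal Y$ is Gaussian with covariance $\tau^2\|Ry'\|^2I$, because of the noise in $A_{22}$. By (3.2), its length is at least $\sigma\|Ry'\|/4$ outside an event of probability at most $e^{-0.3m}$.

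Put $\varphi=\|Ry+\Sigma Ry'\|$. Then $\|Ry'\|\le4\varphi/\sigma$ and $\|Ry\|\le\varphi+\|Ry'\|\le5\varphi/\sigma$. Adding these inequalities and using (3.3) proves the lemma. ∎

*Proof of Theorem 3.1.* Put $\ell=\lfloor m/(2b)\rfloor-2\ge0$ and $K=b(\ell+2)\le m/2$. By (3.2) and the two lemmas, outside an event of probability at most $(K+1)e^{-0.3m}\le me^{-0.3m}$, an admissible $A$ satisfies the conclusion of Lemma 3.3 and
$$\|W_jq_j\|\ge\sigma/4\qquad(b<j\le K). \tag{3.4}$$
The rest of the argument is deterministic. If $\mu>\sigma/32$, there is nothing to prove. Otherwise the splitting (2.4) is available, with $\varepsilon\le\sigma/22$.

*Step 1: $h_K\le h_b$.* Suppose that $h_j>h_{j-1}$ for some $j$ with $b<j\le K$. By counting dimensions, $\mathcal H_j$ contains a unit vector $x=y+\alpha q_j$ with $y\in\mathcal L_{j-1}$. By (3.4),
$$|\alpha|\sigma/4\le\|W_jx\|\le\|P_1x\|\le\varepsilon,$$
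so $|\alpha|\le2/11$. Then $\|P_2x\|\le\varepsilon+|\alpha|<\frac14$. Also $\|P_1x\|<\frac14$, which contradicts $\|x\|=1$.

*Step 2: trial vectors.* Put
$$\gamma=\varepsilon/\sqrt\delta+\sqrt\chi\ \ge1.$$
Consider the vectors $x_0=D^{-1/2}y+HD^{-1/2}y'$ with $y\in\mathcal Y$. If $h_b<b$, take $y'=0$. If $h_b=b$, let $y'$ range over $\mathcal Y'$. In both cases the pairs $(y,y')$ form a space of dimension greater than $h_b$.

With $\rho=\|y\|+\|y'\|$, we claim that
$$\|Px_0\|\ge\frac{g\rho}2,\qquad\|x_0\|\le\frac{2\gamma\rho}{\sqrt\delta}. \tag{3.5}$$
The first inequality follows from Lemmas 2.1(b) and 3.3, since $\delta\chi^{3/2}\le0.108\,g$. The second is clear if $y'=0$.

Otherwise $q=D^{-1/2}y'$ lies in $\mathcal K_b=\mathcal H_b$. Hence $\|q\|\le2\|P_2q\|\le2\|y'\|$ and $\|D^{-1/2}q\|\le(\varepsilon/\sqrt\delta+1)\|q\|\le\gamma\|q\|$. It follows that $\|Hq\|\le2\gamma\|y'\|/\sqrt\delta$, which proves (3.5).

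*Step 3: filtering.* Let $f$ be the polynomial of Lemma 2.1(c). The vectors $x=f(H)x_0$ lie in $\mathcal K_K$ by (2.1), and $(y,y')\mapsto x$ is injective by (3.5). By Step 1 they form a space of dimension greater than $h_K$. So some nonzero $x$ among them lies in $\mathcal L_K$.

For this $x$, Lemma 2.1(a) gives $\|Px\|\le\gamma\sqrt\delta\,\|x\|$. As $\gamma\sqrt\delta<\frac12$, we obtain
$$\frac{g\rho}2\le\|Px\|\le2\gamma\sqrt\delta\,\|(I-P)x\|\le8\gamma^2\rho\,e^{-\ell/\sqrt\chi}.$$
Thus $\gamma^2\ge(g/16)e^{\ell/\sqrt\chi}$. Since $\ell\ge m/(2b)-3$,
$$\frac{\mu}{\sqrt\delta}=\frac{\gamma-\sqrt\chi}{\sqrt2}\ge\frac{\sigma\,b^{-1/4}}{59\,e^{3/2}}\exp\frac{m}{4b\sqrt\chi}-\sqrt\chi\ge\Gamma-\sqrt\chi .$$
Lemma 2.2 gives the other two inequalities. ∎

## 4. FEW LIGHT COORDINATES

The ordering recommended in [2] puts the smallest entries of $D$ first, so that the starting vector is light. For such a start the loss is at most exponential in $p$, however small $\delta$ is.

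**Theorem 4.1.** *There is an absolute constant $c_0$ with the following property. Let $A$ be given by (3.1) with $\tau\sqrt p\le1$, let $b=1$, and fix a light starting vector. Outside an event of probability at most $e^{-p}$, if $A$ is admissible, then every reduction with this start satisfies*
$$\frac{\mu}{\sqrt\delta}\le\Bigl(\frac{c_0}{\tau\sqrt p}\Bigr)^p.$$

*Proof.* Put $\xi_j=\|P_2q_j\|$, with $\xi_0=\xi_1=0$, and
$$\omega_j=\sqrt\delta\prod_{i=2}^j\frac6{a_i}.$$
The sequence $\omega_j$ increases, since $a_i\le1$. We first show that $\mu\le\sqrt p\,\omega_p$. As $\mu\le\frac12$, we may assume $\sqrt p\,\omega_p\le\frac12$.

Let $2\le j\le p$, and suppose that $\xi_i\le\omega_i$ for $i<j$. The singular values of $P_1[q_1,\dots,q_{j-1}]$ are then at least $\frac12$. So the coefficient of $v_{j-1}$ in $D^{-1/2}q_{j-1}$ has modulus at least $\frac12\delta^{-1/2}$. Moreover $W_jAv_i=0$ for $i<j-1$, by (2.1). Consequently
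$$\beta_j:=\delta\,|q_j^THq_{j-1}|\ge\delta\,\|W_jHq_{j-1}\|\ge a_j/2.$$

Apply $\delta P_2$ to the three-term recurrence for $Hq_{j-1}$. Since $\|\delta P_2H\|\le\sqrt\delta$ and $\|\delta H\|\le1$, we get
$$\beta_j\xi_j\le\sqrt\delta+\xi_{j-1}+\xi_{j-2}\le3\omega_{j-1}.$$
Hence $\xi_j\le\omega_j$. By induction, and because $Q$ is orthogonal,
$$\|P_1[q_{p+1},\dots,q_n]\|=\|P_2[q_1,\dots,q_p]\|\le\sqrt p\,\omega_p .$$
This bounds $P_1\Pi_kP_2=-P_1(I-\Pi_k)P_2$ both for $k\le p$ and for $k>p$. Thus $\mu\le\sqrt p\,\omega_p$.

A standard Gaussian vector $w$ in dimension $d\ge1$ satisfies $\mathbb E\|w\|^{-1/2}\le c_1d^{-1/4}$ for an absolute constant $c_1$, and adding a mean only decreases the left side [1]. By Lemma 3.2(a) and $(p-1)!\ge(p/e)^{p-1}$,
$$\mathbb E\prod_{j=2}^pa_j^{-1/2}\le\bigl(c_1e^{1/4}\bigr)^{p-1}(\tau\sqrt p)^{-(p-1)/2}.$$
Markov's inequality with the factor $e^p$ completes the proof. ∎

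Let $p\le r$, and keep $\sigma$ and $\chi$ fixed. For a light start, large $p$ and small $\delta$, Theorems 3.1 and 4.1 show that $\ln(\mu/\sqrt\delta)$ lies, with high probability, between two positive multiples of
$$\min\{p,\ \ln(1/\delta)\}.$$
Lemma 2.2 transfers this to $s$, and to $\operatorname{cond}_2(M)$ with unit columns, up to factors polynomial in $n$.

The number of digits lost thus grows linearly with the number of light coordinates, until it reaches the number lost by the Cholesky method. Problems with only one or two light coordinates, like the test problems in [2], do not exhibit this growth.

## 5. PRACTICAL CONSIDERATIONS

### Pivoting

The exceptional probability in Theorem 3.1 permits a union bound over any fixed family of at most $e^{m/4}$ starting blocks. The choice within the family may then depend on $A$ in any way. Reductions by elimination, with arbitrary symmetric interchanges, start from coordinate vectors, and there are at most $n^b$ such blocks.

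**Corollary 5.1.** *For each $b$ there are $c,\delta_0>0$ with the following property. Let $\delta\le\delta_0$ and $p=r=m\ge4b\ln(\sqrt b/\delta)$. Let $A=A_0+G/(20\sqrt m)$, where $A_0$ is any symmetric matrix with eigenvalues in $[\frac12,\frac34]$. With probability at least*
$$1-(2m)^bme^{-0.3m}-2e^{-m/2},$$
*we have $\operatorname{cond}_2(A)\le4$, and every reduction of width $b$ that starts from coordinate vectors satisfies*
$$\operatorname{cond}_2(M)\ge c\,\delta^{-1/2},\qquad s\ge c/\delta .$$

*Proof.* We have $\|G\|\le3\sqrt n$ except with probability $2e^{-n/4}$ [4, Theorem II.11]. In that case $A$ is admissible with $\chi=4$. Apply Theorem 3.1 with $\sigma=1/20$ to each block. ∎

The case $C=I$ concerns the standard eigenvalue problem for the graded positive definite matrix $H$. Its eigenvalues are determined to high relative accuracy by its entries [7]. Nevertheless, for all $n!$ orderings, its exact Householder or Givens tridiagonal form loses positive definiteness under a relative change of order $\delta$ in the diagonal. This follows from (2.2).

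### Unequal masses

Let $D=\operatorname{diag}(\delta D_1,D_2)$ with diagonal blocks $I\le D_i\le\kappa I$. Congruence by $S=\operatorname{diag}(D_1,D_2)^{-1/2}$ leads back to the case already treated. The entries of $SGS$ are independent, with variances at least those of $G/\kappa$. Hence $SGS$ is distributed as a copy of $G/\kappa$ plus an independent matrix, on which we may condition.

Theorem 3.1 therefore holds with $\sigma/\kappa$ and $\chi\kappa$ in place of $\sigma$ and $\chi$, and with the bound for $\operatorname{cond}_2(M)$ divided by $\sqrt\kappa$. By orthogonal invariance of $G$, it also holds for nondiagonal $B$ with such a spectrum.

### Inexact reductions

One might hope to reach a better form by first changing $A$ slightly. The next theorem gives deterministic conditions which exclude this for $b=1$ and a light start.

Let $e$ be a light unit vector, and let $(\alpha_j,z_j)$ be orthonormal eigenpairs of $A_{11}$. Define $d_K\ge0$ by
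$$d_K^2=\min_{\Omega}\sum_j(z_j^Te)^2\operatorname{dist}(\alpha_j,\Omega)^2,$$
where $\Omega$ runs over the sets of at most $K$ real numbers. Thus $d_K$ measures how far the spectral measure of $e$ is from being concentrated at $K$ points.

**Theorem 5.2.** *Let $A$ be symmetric, let $\tilde A$ be admissible, and let $\|\tilde A-A\|\le\eta$. Suppose that a number $g$ and an integer $K$ satisfy*
$$\|\tilde A_{21}\tilde A_{11}^{-1}e\|\ge g\ge5\delta\chi^{3/2},\qquad1+\sqrt\chi\,\ln\frac4{g\sqrt\delta}\le K\le p.$$
*Then every tridiagonal reduction of $(\tilde A,D)$ starting from $e$ has*
$$\mu\ge\min\Bigl\{\frac1{32},\ \frac15\Bigl(\frac{d_K}{\sqrt K}-\eta\Bigr)\Bigr\}.$$

*Proof.* Form $H$ and $P$ from $\tilde A$, and assume $\mu\le1/32$. Lemma 2.1(b) gives $\|Pe\|\ge g\sqrt\delta/2$. By Lemma 2.1(c) with $\ell=K-1$, the vector $x=f(H)e\in\mathcal K_K$ satisfies $\|Px\|\ge\|(I-P)x\|$. It cannot lie in $\mathcal L_K$, so $h_K>0$. As $h_1=0$, there is a $k<K$ with $h_k=0<h_{k+1}$.

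Take a unit vector $x'=y+\alpha q_{k+1}$ in $\mathcal H_{k+1}$, where $y\in\mathcal K_k=\mathcal L_k$. Then $\|y\|^2=y^Tx'\le2\varepsilon\|y\|$. Hence $\|y\|\le2\varepsilon$, $|\alpha|\ge0.99$, and $\|P_1q_{k+1}\|\le3\varepsilon/0.99$.

For a unit vector $v\in\mathcal K_k$ we have $\delta Hv\in\mathcal K_k+\beta q_{k+1}$ with $|\beta|\le1$. Its light part is
$$P_1\delta Hv=\tilde A_{11}P_1v+\sqrt\delta\,\tilde A_{12}P_2v,$$
and $\|P_1v\|\ge0.99$, $\|P_2v\|\le\varepsilon$. The space $\mathcal Z=P_1\mathcal K_k$ contains $e$. The preceding estimates show that $\operatorname{dist}(A_{11}w,\mathcal Z)\le5\mu+\eta$ for every unit vector $w\in\mathcal Z$.

Let $(\theta_i,w_i)$ be orthonormal Ritz pairs of $A_{11}$ on $\mathcal Z$, with residuals $r_i=A_{11}w_i-\theta_iw_i$. Put $\Omega=\{\theta_i\}$ and write $e=\sum c_iw_i$. From $(\alpha_j-\theta_i)z_j^Tw_i=z_j^Tr_i$ we obtain
$$|z_j^Te|\operatorname{dist}(\alpha_j,\Omega)\le\sum_i|c_i|\,|z_j^Tr_i|\le\Bigl(\sum_i(z_j^Tr_i)^2\Bigr)^{1/2}.$$
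Squaring and summing over $j$ gives $d_K^2\le\sum_i\|r_i\|^2\le K(5\mu+\eta)^2$. ∎

### Scope

The theorems concern the conditioning of the transformation and of the reduced pair. They do not predict the individual rounding errors of a particular program.

Some restriction on the start is necessary, because the eigenvector matrix is itself a reduction with $s\le1$. A start obtained by first approximating an invariant subspace very closely is not covered. Neither is storage of $T$ in factored form.

The difficulty comes from making $B$ the diagonal member of the pair. For admissible $A$, a Cholesky factorization of $A$ followed by orthogonal tridiagonalization gives $M^TAM=I$ and $M^TBM$ tridiagonal, with $\operatorname{cond}_2(M)\le\sqrt\chi$.

## 6. EXAMPLES

The constants in Theorem 3.1 are pessimistic. The following examples are worked out analytically, and the first shows that the effect occurs in small dimensions.

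**Example 6.1.** Let $r=1$ and $n=p+1$. Let the symmetric matrix $7A$ have diagonal entries $4$, entries $-1$ in the positions $(i,i+1)$ for $i<p$ and in the position $(1,n)$, and zeros elsewhere above the diagonal. This describes a chain of light masses with one heavy mass attached to the first of them.

The eigenvalues of $A$ lie in $[2/7,6/7]$, so we may take $\chi=4$. The entries of $D$ are already in increasing order, and the reduction of [2, Section 5] starts from $e_1$.

Put $U_0=1$, $U_1=4-4\delta$, and $U_{j+1}=(4-4\delta)U_j-U_{j-1}$. Induction shows that, for $1\le k<p$,
$$\mathcal K_{k+1}=\operatorname{span}\{e_1,\ e_{j+2}+\sqrt\delta\,U_je_n\ \ (0\le j<k)\}.$$
Therefore
$$\|P_1\Pi_{k+1}P_2\|^2=\frac{t_k}{(1+t_k)^2},\qquad t_k=\delta\sum_{j<k}U_j^2.$$

Since $3.7\le U_{j+1}/U_j\le4$, we have $t_{k+1}\le17t_k$ and $t_{p-1}\ge13^{p-2}\delta$. If $13^{p-2}\delta\ge1$, some $t_k$ lies between $17^{-1/2}$ and $17^{1/2}$, and then $\mu\ge0.396$.

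Take $\delta=10^{-20}$ and $p=20$. Lemma 2.2 gives
$$\operatorname{cond}_2(M)\ge3.9\times10^{9},\qquad s\ge1.9\times10^{18}.$$
The small eigenvalue of this $21\times21$ problem is about $0.533$. By (2.2), multiplying the diagonal of the exact $T$ by $1-10^{-16}$ moves it below $-180$.

This particular pair has a good ordering, since $A$ is tridiagonal when the heavy mass comes first. The random pairs of Corollary 5.1 have none.

**Example 6.2.** Keep the same $A$. Let $\delta$ be small, $K=\lceil1+2\ln(32/\sqrt\delta)\rceil$, and $p\ge16K$. With $\varphi_j=j\pi/(p+1)$ we have
$$\alpha_j=\frac{4-2\cos\varphi_j}7,\qquad(z_j^Te_1)^2=\frac{2\sin^2\varphi_j}{p+1}.$$

At least $(p-1)/2$ of the $\varphi_j$ lie in $[\pi/4,3\pi/4]$. The corresponding $\alpha_j$ have weights at least $1/(p+1)$ and spacing at least $0.63/(p+1)$. Hence at least $(p+1)/4$ of them are farther than $1/(32K)$ from any given set of $K$ points. This gives $d_K\ge1/(64K)$.

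Also $\|A_{21}A_{11}^{-1}e_1\|\ge\frac14$. Put $\eta=K^{-3/2}/128$. Every symmetric $\tilde A$ with $\|\tilde A-A\|\le\eta$ is admissible and satisfies $\|\tilde A_{21}\tilde A_{11}^{-1}e_1\|\ge\frac14-20\eta\ge\frac18$. Theorem 5.2 gives $\mu\ge K^{-3/2}/640$.

By Lemma 2.2, for all sufficiently small $\delta$, every tridiagonal reduction of every such pair $(\tilde A,D)$ from $e_1$ has
$$s\ge\frac{c}{\delta\ln^3(1/\delta)},$$
with an absolute constant $c>0$. Even a backward error in $A$ of order $\ln^{-3/2}(1/\delta)$ does not make the reduced pair well conditioned.
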